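# The Sample Complexity of Learning Transport Maps in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the optimal transport model of personalized federated learning, each of $n$ clients holds $m$ samples from an unknown invertible transformation of one common distribution. Cooperation depends on learning maps that bring the clients back into agreement. The known guarantee for this step assumes optimal potentials of bounded complexity, and it does not improve with $n$. We determine the sample complexity of this step with no assumption on the potentials.

Suppose that the model holds exactly and that the common distribution is an arbitrary distribution on a cube in $\mathbb R^d$. Suppose also that the maps come from a known class of $K$ bijections with bounded distortion of support and volume, and let $\eta=\sqrt{(\log K)/m}\le 1$. In the worst case over such classes, the minimax multi-marginal $W_q^q$ cost per client after alignment has exact order $\eta+(\eta/(nm))^{q/d}$. For bounded densities and $d\ne4q$, the order is $\eta+(\eta^2/(nm))^{q/d}$. For bounded affine maps with bounded inverses and arbitrary distributions on the cube, it is $m^{-1/2}+(nm^{3/2})^{-q/d}$ up to a factor $\sqrt{\log m}$. Hence the number of clients can absorb the curse of dimensionality.

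We also prove an equivalence for every group of $K$ maps, every family of distributions and every invariant metric. At constant error probability, and up to factors polylogarithmic in $K$ in sample size and accuracy, aligning all clients is as easy as aligning one client when all other maps are revealed. All upper bounds come from one min-max rule whose zero-sum critics are learned from the pooled data. This rule is not computationally efficient.

## 1 Introduction

Clients in a federated network often record the same phenomenon through different devices, and their distributions can then be far apart. Farnia, Reisizadeh, Pedarsani and Jadbabaie [1] model this situation by invertible maps $\psi_1^*,\dots,\psi_n^*$ that send the client distributions $P_1,\dots,P_n$ to one distribution $Q$. Their FedOT method trains a shared predictor together with the maps, while penalizing the multi-marginal transport cost between the transformed clients. They argue that cooperation is useful as long as the maps can be learned from the data.

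This raises the question of how much data the maps require. The generalization theorem of [1] assumes that all relevant optimal potentials lie in a class of bounded complexity. That assumption restricts $Q$ as well as the maps, even when the maps are affine. The transport term in the resulting bound decays with the local sample size $m$ only. Information-theoretic lower bounds are posed there as an open direction.

We answer this question for the transport cost. The difficulty is a circularity: pooling the samples requires the maps, while finding the maps requires information about $Q$ that only the pool contains. It is also hard to score a candidate alignment on held-out data, because in high dimension a client's empirical distribution can be at distance $m^{-1/d}$ from its true distribution.

Our estimator is a min-max game. The minimizing player proposes an alignment. The maximizing player guesses a second alignment, pools the training data according to that guess, and learns critics from the pool. The critics sum to zero across clients, so they have zero total mean under a correct alignment, however badly they were trained. Wrong guesses therefore cost only a union bound, while the correct guess gives the critics the use of the whole network's data. These critics need only a small advantage, which they obtain long before $Q$ can be estimated.

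Our contributions, all for the exact model, are as follows.

- We find the minimax alignment cost up to constants, simultaneously in $n$, $m$ and $K$, in the worst case over regular classes of $K\le e^m$ maps. This covers arbitrary distributions on a cube, and bounded densities when $d\neq 4q$ (Theorem 1). For arbitrary distributions, a small cost $\varepsilon$ is achievable precisely when, up to constants,
$$m\gtrsim \varepsilon^{-2}\log K\qquad\text{and}\qquad nm^{3/2}\gtrsim \varepsilon^{-d/q}\sqrt{\log K}.$$
- We extend the upper bound to infinite bi-Lipschitz classes through covering numbers. We also show that the identity and a single reflection already force the dimension-dependent term. This determines the rate for bounded affine maps up to $\sqrt{\log m}$ (Theorem 2).
- For every group of order $K$, every distribution family and every invariant metric, we show that revealing all other clients' maps helps little. At constant error probability it saves at most a factor $O(\log^2K)$ in $m$ and $O(\log K)$ in accuracy (Theorem 3).

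**Related Work on Federated Learning and Alignment.** Tasks related by a group of transformations go back to Ben-David and Schuller [2]. The lower bounds for personalization in [3, 4] measure heterogeneity by closeness of the clients. Template estimation by barycenters [5] uses structured deformations, and the federated method of [6] aligns Gaussian summaries. Wasserstein alignment of two distributions is studied in [7, 8], and an $m^{-1/d}$ lower bound for the empirical Wasserstein–Procrustes distance appears in [9]. Han, Rigollet and Stepaniants [10] find minimax rates for aligning two Gaussian covariances by a permutation.

**Related Work on Distribution Testing.** The closest results are those of Gerber and Polyanskiy [11] and Gerber, Han and Polyanskiy [12] on likelihood-free hypothesis testing. There, $m$ observations are assigned to one of two unknown distributions, using $N\ge m$ correctly labeled reference samples from each. On $k$ symbols and at constant separation, the trade-offs are $mN^2\gtrsim k^2$ in general and $mN\gtrsim k$ for bounded densities. These trade-offs are the origin of our exponents, and the use of weak learned classifiers follows [12]. Our problem has no reference sample, and all $n$ maps must be found together. Kumar, Pote and Scarlett [13] apply such tests to cluster distributions into two groups.

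Several other tools are borrowed. Our histogram critic is modeled on the statistic of [14], and our lower bound adapts the heavy and light symbols of [15, 16]. Indexing critics by pairs of candidates is due to Yatracos [17]. Running a learner under every guess of the missing information resembles the reduction in [18]. Theorem 3 uses the cube-doubling argument of Babai and Szemerédi [19].

## 2 Multi-input Optimal Transport Costs

Let $\mathcal Z=\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is a finite label set. Equip it with the metric $\|x-x'\|+\mathbf 1\{y\ne y'\}$, and let $W_q$ be the Wasserstein distance of order $q\ge1$. Taking $|\mathcal Y|=1$ gives transport of the features alone. The $n$-ary cost used in [1] has the barycenter form [20]
$$W_c(\mu_1,\dots,\mu_n)=\min_{\nu}\sum_{i=1}^nW_q^q(\mu_i,\nu).$$
Write $\operatorname{avg}_{i\ne l}$ for the average over ordered pairs of distinct clients. Then
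$$2^{-q}\operatorname{avg}_{i\ne l}W_q^q(\mu_i,\mu_l)\le \tfrac1nW_c(\mu_1,\dots,\mu_n)\le\operatorname{avg}_{i\ne l}W_q^q(\mu_i,\mu_l).\tag{1}$$
The left inequality follows from the triangle inequality. The right one follows by taking $\nu=\mu_l$ and averaging over $l$.

We also use a standard multiscale bound. Divide $[-R,R)^d$ into $2^{dj}$ equal cubes. A *level-$j$ cell* is one of these cubes together with one label.

**Proposition 1** ([21], Prop. 1, rescaled). *For distributions $\mu,\nu$ on $[-R,R)^d\times\mathcal Y$ and every integer $J\ge0$,*
$$W_q^q(\mu,\nu)\le C_{R,d,q}\Big(2^{-qJ}+\sum_{j=0}^J2^{-qj}\sum_{\text{level-}j\text{ cells }A}|\mu(A)-\nu(A)|\Big).$$

## 3 Federated Alignment with Pooled Critics

### 3.1 Federated Learning Setting

Let $\Psi$ be a known class of measurable bijections of $\mathbb R^d$ with measurable inverses. The maps leave labels unchanged, and $\psi\mu$ denotes the push-forward of $\mu$ by $\psi$. There are $n\ge2$ clients. Client $i$ observes $m$ independent samples from
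$$P_i=(\psi_i^*)^{-1}Q,$$
where $Q$ and $\psi^*_{1:n}\in\Psi^n$ are unknown.

Put $\Omega=[-1,1]^d$. We consider two families of common distributions:

- $\mathcal Q_1$ contains all distributions on $\Omega\times\mathcal Y$.
- $\mathcal Q_2$ contains those whose feature marginal has density at most $B$, where $B$ is fixed and large enough in terms of $d$.

For $L\ge1$, call $\Psi$ *$L$-regular* if every map $\psi\circ\chi^{-1}$ with $\psi,\chi\in\Psi$ sends $\Omega$ into $[-L,L]^d$ and pushes Lebesgue measure to a measure of density at most $L$. Continuity is not required.

An estimator returns $\hat\psi_{1:n}\in\Psi^n$. Its loss is the population transport cost per client, and the minimax risk is defined accordingly:
$$\operatorname{Mis}(\hat\psi_{1:n})=\tfrac1nW_c(\hat\psi_1P_1,\dots,\hat\psi_nP_n),\qquad \mathcal R_\beta(\Psi)=\inf_{\hat\psi_{1:n}}\ \sup_{Q\in\mathcal Q_\beta,\ \psi^*_{1:n}\in\Psi^n}\mathbb E\operatorname{Mis}(\hat\psi_{1:n}).$$
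The true maps need not be identifiable. Any maps that bring the clients into agreement have zero loss.

Throughout, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $d,q,|\mathcal Y|,L,B$.

**Remark 1.** Let $f$ be a predictor whose loss is a 1-Lipschitz function on $\mathcal Z$. The risks of the personalized predictors $f\circ\hat\psi_i$ and $f\circ\hat\psi_l$ at their own clients differ by at most $W_1(\hat\psi_iP_i,\hat\psi_lP_l)$. For $q=1$, the average gap is therefore at most $2\operatorname{Mis}$, simultaneously for all such $f$.

### 3.2 Alignment as a Min-Max Optimization Problem

The construction in this subsection works on any measurable space $\mathcal Z$. Fix a finite class $\Psi_0$ of bijections. Client $i$ sets aside $m_0$ validation samples $Z_{i,1},\dots,Z_{i,m_0}$ and uses its other samples for training. For a guess $\chi_{1:n}\in\Psi_0^n$, the *pool* $S_\chi$ consists of the training samples after $\chi_i$ has been applied to those of client $i$.

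A *critic rule* has a finite index set $\mathcal A$ and penalties $w_a\ge0$. Given a pool $S$ and two maps $h,h'$, it returns functions
$$f^a(S,h,h'):\mathcal Z\to[-\tfrac14,\tfrac14],\qquad a\in\mathcal A,$$
that are meant to separate the images of $S$ under $h$ and $h'$. One index always returns the zero function and has zero penalty. Put $\omega=\sum_ae^{-w_a}$.

**Algorithm 1 (alignment with pooled critics).**

1. For a proposal $\psi_{1:n}$ and a guess $\chi_{1:n}$, form
$$f^a_{i,l}=f^a(S_\chi,\ \psi_i\circ\chi_i^{-1},\ \psi_l\circ\chi_l^{-1}).$$
2. For $s\in\{1,\dots,n-1\}$ and $a_{1:n}\in\mathcal A^n$, set $\phi_i=f^{a_i}_{i,i+s}-f^{a_{i-s}}_{i-s,i}$, with client indices taken modulo $n$. Then $\sum_i\phi_i=0$ and $|\phi_i|\le\frac12$.
3. Return a minimizer $\hat\psi_{1:n}\in\Psi_0^n$ of
$$V(\psi_{1:n})=\max_{\chi_{1:n},\,s,\,a_{1:n}}\Big\{\sum_{i=1}^n\sum_{t=1}^{m_0}(\phi_i-\phi_i^2)\big(\psi_i(Z_{i,t})\big)-\sum_{i=1}^nw_{a_i}\Big\}.$$

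The zero-sum constraint is the one in FedOT. Here, however, the critics are not required to approximate optimal potentials. We measure their quality by the *advantage*
$$\operatorname{Adv}(f;\mu,\nu)=\mathbb E_\mu f-\mathbb E_\nu f-8\big(\mathbb E_\mu f^2+\mathbb E_\nu f^2\big).$$
The next result says that critics trained on the correctly aligned pool have little advantage against the output. The algorithm does not need to know which pool is correct.

**Proposition 2.** *Let $P_1,\dots,P_n$ be arbitrary distributions, and fix $\psi^\circ_{1:n}\in\Psi_0^n$. Suppose that $|\mathbb E_{\psi_i^\circ P_i}f-\mathbb E_{\psi_l^\circ P_l}f|\le\tau$ for all $i,l$ and every function $f$ that the rule can return. Let $\hat f^a_{i,l}$ be the functions of Step 1 for $\psi=\hat\psi$ and $\chi=\psi^\circ$, and set*
$$\Gamma_{il}=\max_{a\in\mathcal A}\Big\{\operatorname{Adv}(\hat f^a_{i,l};\hat\psi_iP_i,\hat\psi_lP_l)-\frac{2w_a}{m_0}\Big\}\ge0 .$$
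*Then*
$$\mathbb E\operatorname{avg}_{i\ne l}\Gamma_{il}\le\tau+\frac{2\log(e|\Psi_0|\omega)}{m_0}.$$

*Proof.* See Section 6.1.

## 4 Statistical Properties of Federated Alignment

### 4.1 Minimax Guarantees

In this subsection $d\ge1$, $q\ge1$, $n\ge2$ and $\beta\in\{1,2\}$. When $\beta=2$ we assume $d\ne4q$.

**Theorem 1.** *Let $K\ge2$, $m\ge\log K$ and $\eta=\sqrt{(\log K)/m}$. Then*
$$\sup_{\Psi\ L\text{-regular},\ |\Psi|\le K}\ \mathcal R_\beta(\Psi)\ \asymp\ \eta+\Big(\frac{\eta^{\beta}}{nm}\Big)^{q/d}.$$

*Proof.* The upper bound is proved in Section 6.3 and the lower bound in Section 6.4.

The first term is the price of choosing one of $K$ maps from $m$ samples. The second term carries all the dependence of the exponents on $d$, and it decreases with $n$. For fixed $K$ and arbitrary distributions, the rate is $m^{-1/2}$ exactly when $n\gtrsim m^{(d-3q)/(2q)}$.

For comparison, estimating $Q\in\mathcal Q_1$ from $nm$ perfectly aligned samples has minimax $W_q^q$ error at least $c(nm)^{-q/d}$ [22]. If $K$ is fixed, $d>2q$ and $n=o(m^{d/(2q)-1})$, the alignment risk is of smaller order. In this regime the clients can be aligned more accurately than their common distribution can be learned.

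We next allow infinite classes. Let $\mathcal N(\Psi,\zeta)$ be the smallest size of a $\zeta$-net inside $\Psi$ for the distance $\sup_{x\in\Omega}\|\psi^{-1}(x)-\chi^{-1}(x)\|$.

**Theorem 2.** *Suppose that every $\psi\in\Psi$ satisfies $\|\psi(0)\|\le L$, and that $\psi$ and $\psi^{-1}$ are $L$-Lipschitz.*

*(a) If $m^{-1/2}\le\eta\le1$ and $\log\mathcal N(\Psi,\eta^3)\le m\eta^2$, then*
$$\mathcal R_\beta(\Psi)\lesssim\eta+\big(\eta^\beta/(nm)\big)^{q/d}.$$

*(b) If $\Psi$ contains the identity and a linear isometry $\iota$ of order two that preserves $\Omega$, then*
$$\mathcal R_\beta(\Psi)\gtrsim m^{-1/2}+\big(nm^{1+\beta/2}\big)^{-q/d}.$$

*Proof.* See Sections 6.3 and 6.4.

For images, $\iota$ can be a mirror flip or an exchange of two color channels.

**Example 1.** Let $\Psi$ consist of the maps $x\mapsto Ax+b$ with $\|A\|,\|A^{-1}\|,\|b\|\le L$. This class contains $\pm\mathrm{id}$, and $\mathcal N(\Psi,\zeta)\le(C/\zeta)^{d^2+d}$ for $\zeta\le1$. Part (a) applies with $\eta=C\sqrt{(\log m)/m}$, and its conclusion is trivial if this value exceeds one. For $m\ge2$ we obtain
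$$m^{-1/2}+(nm^{3/2})^{-q/d}\ \lesssim\ \mathcal R_1(\Psi)\ \lesssim\ \sqrt{\log m}\,\Big(m^{-1/2}+(nm^{3/2})^{-q/d}\Big).$$
The same bounds hold for $\mathcal R_2(\Psi)$ with $nm^2$ in place of $nm^{3/2}$.

### 4.2 Oracle Guarantees

For groups, the circularity between pooling and aligning can be removed in any statistical model. Let $G$ be a group of $K\ge2$ measurable bijections of an arbitrary measurable space. Let $\mathcal Q$ be any family of distributions, and let $\mathsf d$ be any pseudometric on distributions with $\mathsf d(g\mu,g\nu)=\mathsf d(\mu,\nu)$ for all $g\in G$. Total variation is always an example. Each of the following guarantees is required for all $Q\in\mathcal Q$ and all true maps in $G$.

- The *joint problem* is $(n,m,\varepsilon,\delta)$-solvable if some estimator, given $m$ samples from each of $n$ clients, satisfies
$$\operatorname{avg}_{i\ne l}\ \mathbb P\big(\mathsf d(\hat\psi_iP_i,\hat\psi_lP_l)>\varepsilon\big)\le\delta .$$
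- In the *oracle problem*, the maps of all clients but one are revealed. The estimator thus has $(n-1)m$ samples from $Q$ and $m$ samples from $P=(\psi^*)^{-1}Q$. The problem is $(n,m,\varepsilon,\delta)$-solvable if some estimator $\hat\psi\in G$ satisfies $\mathbb P(\mathsf d(\hat\psi P,Q)>\varepsilon)\le\delta$.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $n\ge2$, $m\ge1$, $\varepsilon\ge0$ and $0<\delta<1$.*

*(a) If the joint problem is $(n,m,\varepsilon,\delta)$-solvable, then so is the oracle problem.*

*(b) If the oracle problem is $(n,m,\varepsilon,\frac14)$-solvable, then the joint problem is $(n,m',\varepsilon',\delta)$-solvable with*
$$m'=\big\lceil C(\log_2K)^2/\delta\big\rceil\, m,\qquad \varepsilon'=(2\log_2K+1)\,\varepsilon .$$

*Proof.* See Section 6.5.

The losses in part (b) do not depend on the number of clients, the sample space or the complexity of $\mathcal Q$.

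## 5 Conclusion

In the exact transport model, alignment needs no complexity assumption on the optimal potentials. For regular finite classes and bounded support, each client needs enough data to select its own map, and the network as a whole can pay for the dimension. The worst-case trade-off between these two resources is given by Theorem 1.

The results concern the transport cost, and they do not determine the minimax prediction risk. Algorithm 1 takes time exponential in $n$. The classes that attain the dependence on $K$ in Theorem 1 are piecewise isometries, and particular classes can be easier. Efficient algorithms, misspecified models and the logarithmic gap in Example 1 are left open.

## 6 Appendix

### 6.1 Proof of Proposition 2

Condition on the training data. For fixed $(\psi,\chi,s,a)$, let $T$ be the double sum in the definition of $V$. Put $\mu_i=\psi_iP_i$ and $f_i=f^{a_i}_{i,i+s}$. Since $\phi_i=f_i-f_{i-s}$,
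$$\sum_i\mathbb E_{\mu_i}\phi_i=\sum_i(\mathbb E_{\mu_i}-\mathbb E_{\mu_{i+s}})f_i,\qquad \sum_i\mathbb E_{\mu_i}\phi_i^2\le2\sum_i(\mathbb E_{\mu_i}+\mathbb E_{\mu_{i+s}})f_i^2 .$$
For $|y|\le\frac12$ we have $e^{y-y^2}\le1+y$ and $e^{-y+y^2}\le1-y+4y^2$. The validation samples are independent, so
$$\mathbb Ee^{T}\le\exp\Big(m_0\sum_i(\mathbb E_{\mu_i}-\mathbb E_{\mu_{i+s}})f_i\Big),\qquad \mathbb Ee^{\bar T-T}\le1,\tag{2}$$
where $\bar T=m_0\sum_i\operatorname{Adv}(f_i;\mu_i,\mu_{i+s})$.

Set $\ell_0=\log(n|\Psi_0|^n\omega^n)\le n\log(e|\Psi_0|\omega)$. We apply the inequality $\mathbb E\max_uX_u\le\log\sum_u\mathbb Ee^{X_u}$ twice. The first bound in (2) gives
$$\mathbb EV(\psi^\circ)\le nm_0\tau+\ell_0.$$
The second, with $\chi=\psi^\circ$ fixed, gives $\mathbb E\,\Xi\le\ell_0$ for
$$\Xi=\max_{\psi,s,a}\Big\{\bar T-T-\sum_iw_{a_i}\Big\}.$$

At $\psi=\hat\psi$ and $\chi=\psi^\circ$, every choice of $s$ and $a$ satisfies
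$$\bar T-2\sum_iw_{a_i}\le V(\hat\psi)+\Xi\le V(\psi^\circ)+\Xi .$$
The maximum of the left side over $a_{1:n}$ is $m_0\sum_i\Gamma_{i,i+s}$. Average over $s$, take expectations and divide by $nm_0$. ∎

### 6.2 A Lemma on Histogram Critics

**Lemma 1.** *Let $p,p'$ be probability vectors on $k$ symbols. Let $M_x\sim\operatorname{Poi}(Np_x)$ and $M'_x\sim\operatorname{Poi}(Np'_x)$ be independent, and define*
$$g_x=\frac{M_x-M'_x}{M_x+M'_x+1},\qquad D=\sum_x\frac{(p_x-p'_x)^2}{p_x+p'_x+1/N},\qquad v=\frac1N\sum_x\min\{1,N^2(p_x+p_x')^2\}.$$
*Then $\|p-p'\|_1^2\le(2+k/N)D$. Moreover, there is an absolute constant $C$ such that for every $t>0$, with probability at least $1-2e^{-t}$,*
$$\operatorname{Adv}(\lambda g;p,p')\ge\lambda\big(D/8-C\lambda v-Ct/N\big)\qquad\text{for all }0<\lambda\le\tfrac1{256}.\tag{3}$$

*Proof.* The first claim is the Cauchy–Schwarz inequality.

For the second, fix a symbol with $p_x+p'_x>0$ and drop the subscript. Put $\Lambda=N(p+p')$, $\rho=(p-p')/(p+p')$ and $S=M+M'\sim\operatorname{Poi}(\Lambda)$. Given $S$, the difference $M-M'$ is a sum of $S$ independent signs of mean $\rho$. Hence $\bar g:=\mathbb Eg=\rho\,\mathbb E\frac S{S+1}$, where
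$$\frac{\Lambda}{2(1+\Lambda)}\le\frac{1-e^{-\Lambda}}2\le\mathbb E\frac S{S+1}\le\min\{1,\Lambda\}\le\frac{2\Lambda}{1+\Lambda}.$$
Summing over symbols gives
$$\sum_x(p_x-p'_x)\bar g_x\ge D/2,\qquad\sum_x(p_x+p'_x)\bar g_x^2\le2D.\tag{4}$$

We next bound the fluctuations. We have $g-\rho=(M-M'-\rho S-\rho)/(S+1)$ and $|g-\rho|\le2$. For $0<u\le2$, Hoeffding's inequality conditional on $S$ gives
$$\mathbb P(|g-\rho|>u)\le C\,\mathbb Ee^{-c(S+1)u^2}=C\exp\big(-cu^2-\Lambda(1-e^{-cu^2})\big)\le Ce^{-c'(1+\Lambda)u^2}.$$
Thus $g-\bar g$ is sub-Gaussian with variance proxy $C/(1+\Lambda)$. By independence, $\sum_x(p_x-p'_x)(g_x-\bar g_x)$ has variance proxy $CD/N$. With probability at least $1-e^{-t}$,
$$\sum_x(p_x-p'_x)g_x\ge D/2-C\sqrt{Dt/N}\ge D/4-C't/N.\tag{5}$$

Now let $Y=\Lambda(g-\bar g)^2$. If $\Lambda>1$, the sub-Gaussian bound gives $\mathbb Ee^{cY}\le C$. If $\Lambda\le1$, then $Y\le4$ and $\mathbb EY\le\Lambda\,\mathbb P(S\ge1)\le\Lambda^2$. In both cases
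$$\log\mathbb Ee^{cY}\le C\min\{1,\Lambda^2\}.$$
Hence $\sum_xY_x\le C(Nv+t)$ with probability at least $1-e^{-t}$. Together with (4), this yields
$$\sum_x(p_x+p'_x)g_x^2\le4D+C(v+t/N).\tag{6}$$
Inequality (3) follows from (5) and (6), because $32\lambda\le\frac18$. ∎

### 6.3 Proof of the Upper Bounds in Theorems 1 and 2

**Reductions.** For Theorem 1, take $\Psi_0=\Psi$ and $\psi^\circ=\psi^*$. For Theorem 2(a), let $\Psi_0$ be a minimal $\eta^3$-net, and let $\psi_i^\circ$ be a net point within $\eta^3$ of $\psi_i^*$. In both cases $1+\log|\Psi_0|\lesssim m\eta^2$.

Since $\operatorname{Mis}\lesssim1$, we may assume that $m$ exceeds a large constant. Put
$$n'=\min\{n,m^d\},\qquad N=n'm/8,\qquad\varepsilon=\eta+(\eta^\beta/N)^{q/d}.$$
If $n'<n$, the second term of $\varepsilon$ is $O(\eta)$. It therefore suffices to prove $\mathbb E\operatorname{Mis}\lesssim\varepsilon$, and we may assume $\varepsilon\le1$. Let $J\ge0$ be the largest integer with $2^{-qJ}\ge\varepsilon$. Then $2^{-qJ}\asymp\varepsilon$ and $2^J\le1/\eta$.

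**The pool.** Take $m_0=\lfloor m/2\rfloor$. The pool has two parts. Each of the first $n'$ clients contributes an independent $\operatorname{Poi}(m/8)$ number of fresh training samples to each part. The probability that some client runs out of samples is at most $m^de^{-cm}\lesssim\eta$. On that event the estimator returns an arbitrary alignment, so we may analyze it as if the supply were unlimited.

Put $Q_i=\psi_i^\circ P_i$ and $\bar Q=\frac1{n'}\sum_{i\le n'}Q_i$. Under the guess $\chi=\psi^\circ$, the two parts are independent Poisson processes of intensity $N\bar Q$.

Let $\mathcal H=\{\psi\circ\chi^{-1}:\psi,\chi\in\Psi_0\}$. For $h\in\mathcal H$, the distributions $hQ_i$ and $h\bar Q$ have uniformly bounded supports. They have uniformly bounded feature densities when $\beta=2$. Moreover,
$$W_1(hQ_i,h\bar Q)\lesssim\eta^3.\tag{7}$$
Indeed, in Theorem 1 the left side is zero. In Theorem 2, the map $\psi_i^\circ\circ(\psi_i^*)^{-1}$ moves each point of $\Omega$ by at most $L\eta^3$, and $h$ is $L^2$-Lipschitz.

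**The critics.** Append to every sample an independent vector $U$, uniform on $[0,2^{-J}]^d$, which the maps leave unchanged. Assign $(x,y,U)$ to the cell containing $(x+U,y)$. Choose the constant $R$ so that $[-R,R)^d$ contains the above supports after this perturbation. Points outside this cube are ignored, and all critics vanish there.

Write $\mu^{(j)}$ for the resulting vector of level-$j$ cell probabilities. Translating the law of $U$ by a vector $z$ changes it by at most $C2^J\|z\|$ in total variation. Hence $\|\mu^{(j)}-\nu^{(j)}\|_1\lesssim2^JW_1(\mu,\nu)$, and (7) gives
$$\|(hQ_i)^{(j)}-(h\bar Q)^{(j)}\|_1\lesssim\eta^2.\tag{8}$$

For $0\le j\le J$, define
$$\kappa_j=2^{dj}/N,\qquad v_j=\min\{\kappa_j,\kappa_j^{1-\beta}\},\qquad\lambda_j=\tfrac1{256}\min\{1,\eta/\sqrt{v_j}\},\qquad w_j=\min\{j,J-j\}.$$
The critic $f^j(S,h,h')$ is $\lambda_jg$, with $g$ as in Lemma 1. Here $M$ counts the first part of the pool in the level-$j$ cells after applying $h$, and $M'$ counts the second part after applying $h'$.

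With the zero critic included, $\omega\le5$. By (8) with $h=\mathrm{id}$, we can take $\tau\lesssim\eta^2$. Proposition 2 now gives
$$\mathbb E\operatorname{avg}_{i\ne l}\Gamma_{il}\lesssim\eta^2.\tag{9}$$

**One level.** For $h,h'\in\mathcal H$, apply Lemma 1 to $p=(h\bar Q)^{(j)}$ and $p'=(h'\bar Q)^{(j)}$. We always have $v\le\min\{k/N,2\}$, where $k=|\mathcal Y|2^{dj}$. If $\beta=2$, we also have $v\le N\sum_x(p_x+p_x')^2\lesssim1/\kappa_j$. So $v\lesssim v_j$ in both cases.

Let $t_j$ be the smallest $t\ge0$ for which (3) holds at $\lambda=\lambda_j$ for all pairs $h,h'$. There are at most $|\Psi_0|^4$ pairs, so
$$\mathbb Et_j\le1+\log(2|\Psi_0|^4)\lesssim N\eta^2.$$

Put $\mu_i=\hat\psi_iP_i=h_iQ_i$, where $h_i=\hat\psi_i\circ(\psi_i^\circ)^{-1}$. Let $D_{il}$ be the quantity $D$ for the pair $(h_i,h_l)$. By (8), replacing $(p,p')$ with $(\mu_i^{(j)},\mu_l^{(j)})$ changes the advantage of $\lambda_jg$ by $O(\lambda_j\eta^2)$. Thus (3) and the definition of $\Gamma_{il}$ imply
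$$D_{il}\lesssim\lambda_jv_j+t_j/N+\eta^2+(\Gamma_{il}+w_j/m)/\lambda_j.$$
Using (9) and the choice of $\lambda_j$, we get
$$\mathbb E\operatorname{avg}_{i\ne l}D_{il}\lesssim(1+w_j)(\eta^2+\eta\sqrt{v_j}).$$
The first claim of Lemma 1, Jensen's inequality and (8) then give
$$\mathbb E\operatorname{avg}_{i\ne l}\|\mu_i^{(j)}-\mu_l^{(j)}\|_1\lesssim\sqrt{1+w_j}\;r_j,\qquad r_j^2:=(1+\kappa_j)(\eta^2+\eta\sqrt{v_j}).\tag{10}$$

**Summing the levels.** Let $u_j=\eta^\beta\kappa_j$. The choice of $J$ and the bound $1/N\lesssim\eta^2$ give
$$\eta\le2^{-qJ},\qquad u_j\le2^{-d(J-j)},\qquad u_j\lesssim\eta^{2+\beta}2^{dj}.\tag{11}$$

Suppose $\beta=1$. Considering $\kappa_j\le1$ and $\kappa_j>1$ separately shows that $r_j\lesssim\eta+(\eta u_j)^{1/4}+u_j^{1/2}$. We also have $u_j\lesssim2^{-3q(J-j)}$. For $d\ge3q$ this follows from the second bound in (11), and for $d<3q$ it follows from the first and third. Therefore
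$$2^{-qj}r_j\lesssim2^{-qJ}\big(2^{-qj/4}+2^{-q(J-j)/2}\big).$$

Suppose $\beta=2$. The same case distinction and $u_j\le1$ give $r_j\lesssim\eta+u_j^{1/4}$. By (11),
$$2^{-qj}u_j^{1/4}\lesssim\begin{cases}2^{-qJ}\,2^{-(d/4-q)(J-j)},&d>4q,\\ 2^{-qJ}\,2^{-(q-d/4)j},&d<4q.\end{cases}$$

In every case $2^{-qj}r_j\lesssim\varepsilon\,(2^{-cj}+2^{-c(J-j)})$. Since $w_j=\min\{j,J-j\}$, it follows that
$$\sum_{j=0}^J2^{-qj}\sqrt{1+w_j}\,r_j\lesssim\varepsilon .$$
The perturbation $U$ moves each distribution by $O(2^{-J})$ in $W_q$. Proposition 1, (10) and (1) now give $\mathbb E\operatorname{Mis}\lesssim\varepsilon$. ∎

### 6.4 Proof of the Lower Bounds in Theorems 1 and 2

All constructions use a constant label. We bound the two terms of each rate separately, using random instances. By (1), it suffices to bound $\mathbb EW_q^q(\hat\psi_iP_i,\hat\psi_lP_l)$ from below for a constant fraction of the pairs $i\ne l$.

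For Theorem 1, take $\iota=-\mathrm{id}$. The cube $\Omega$ has finitely many linear isometries. So in either theorem there is a cube $A\subset\Omega$ of side $c$ at distance at least $c$ from $\iota A$.

#### 6.4.1 The dimension-dependent term

**Construction.** Take $H=\lfloor\log_2K\rfloor$ for Theorem 1 and $H=1$ for Theorem 2(b). Put $\eta_0=\sqrt{H/m}\le\sqrt2$. For a small constant $c_0$, let $r$ be the smallest multiple of $H$ such that
$$\theta:=nm/r\le c_0\eta_0^\beta .$$
Then $r\lesssim nm/\eta_0^\beta$, so it suffices to prove a lower bound of order $r^{-q/d}$.

Choose disjoint open cubes $A_1,\dots,A_r\subset A$ of side $\asymp r^{-1/d}$. Let $U_t^+$ be uniform on the concentric cube with half the side of $A_t$, and let $U_t^-=\iota U_t^+$. Choose a $Cr^{1/d}$-Lipschitz function $b_t^+$ with values in $[0,1]$ that equals one on the smaller cube and zero outside $A_t$. Set $b_t=b_t^+-b_t^+\circ\iota$.

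Split the indices $t$ into $H$ equal blocks. For $\sigma\in\{\pm1\}^H$, let $\psi_\sigma$ act as $\iota$ on $A_t\cup\iota A_t$ when the block of $t$ has sign $-1$, and as the identity elsewhere. These maps are volume-preserving involutions that preserve $\Omega$. They form the class for Theorem 1. For Theorem 2(b), they agree with $\mathrm{id}$ and $\iota$ on the supports used below, and the estimator may return any maps in $\Psi$.

Declare each index *heavy* independently, with probability $\theta$ if $\beta=1$ and with probability zero if $\beta=2$. The other indices are *light* and receive independent uniform signs $\xi_t$. Put
$$\nu=\sum_{t\text{ heavy}}\frac{U_t^++U_t^-}{nm}+\sum_{t\text{ light}}\frac{U_t^{\xi_t}}r,\qquad Q=\nu/|\nu|.$$
The total mass satisfies $|\nu|\ge1$ and $\mathbb E|\nu|\le3$. When $\beta=2$, the density of $Q$ is bounded in terms of $d$.

Finally, let $P_i=\psi_{\sigma_i}Q$ for independent uniform $\sigma_i\in\{\pm1\}^H$. We call the coordinates of $\sigma_i$ *flips*, and write $\sigma_{i,t}$ for the flip of the block containing $t$.

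**One flip cannot be recovered.** Fix a client $i$ and a block. Let $\mathbb P_\pm$ be the joint law of the data and all other flips, given that this flip equals $\pm1$. We claim that
$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le\tfrac12.\tag{12}$$
After undoing the other flips, the data consist of two samples. The first has $(n-1)m$ points from $Q$. The second has $m$ points from $\nu'/|\nu|$, where $\nu'$ is $\nu$ with the fixed block flipped or not.

Let $\beta=2$, and condition on the indices hit by the points. Their law does not depend on the flip. If no index of the block is hit by both samples, the two conditional laws coincide, because the signs $\xi_t$ are independent and uniform. The complementary event has probability at most $nm\cdot m/(Hr)=\theta/\eta_0^2\le c_0$. This proves (12).

Let $\beta=1$. Replace the two samples by Poisson processes of intensities $100nm\,\nu$ and $100m\,\nu'$. Since $|\nu|\ge1$, Chebyshev's inequality shows that each has enough points to simulate its sample, except with probability $0.04$. The distance in (12) therefore exceeds its Poisson version by at most $0.16$.

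Positions inside the small cubes carry no information. The four counts at an index, one for each process and each side, are independent across indices. At an index of the fixed block, the two hypotheses give different probabilities only to outcomes in which each process hits exactly one side. Indeed, a process that hits both sides forces a heavy index, and an empty process makes the flip irrelevant by the symmetry of $\xi_t$.

Consider such an outcome, with positive counts $a$ and $b$, and put
$$z_{ab}=\frac{100^a(100/n)^b}{a!\,b!}.$$
The light case changes its probability by at most $\theta^{a+b}z_{ab}$ between the hypotheses. The heavy case contributes at least $\theta e^{-400}z_{ab}$ under both. The $\chi^2$ divergence at this index is therefore at most
$$4e^{400}\sum_{a,b\ge1}\theta^{2a+2b-1}z_{ab}\le C\theta^3/n.$$
Summing over the $r/H$ indices of the block bounds the Kullback–Leibler divergence by $C\theta^2m/H\le Cc_0^2$. For small $c_0$, Pinsker's inequality gives (12).

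**From flips to transport cost.** Let $I$ be the set of light indices hit by none of the $nm$ samples. Let $\mathcal G$ be generated by the data, the flips, the set of heavy indices, the signs outside $I$ and the estimator's internal randomness. Given $\mathcal G$, the signs $(\xi_t)_{t\in I}$ are independent and uniform. For every client,
$$P_i=\bar P_i+\frac1{2r|\nu|}\sum_{t\in I}\sigma_{i,t}\,\xi_t\,(U_t^+-U_t^-),$$
where $\bar P_i$ and $|\nu|$ are $\mathcal G$-measurable.

Fix $i\ne l$ and let $F=\sum_{t\in I}\sigma_{l,t}\xi_tb_t$. The function $F\circ\hat\psi_l^{-1}$ is $Cr^{1/d}$-Lipschitz. In Theorem 1 this holds because $b_t\circ\psi_\sigma=\pm b_t$, and in Theorem 2 it holds because $\hat\psi_l^{-1}$ is Lipschitz. Using it as a test function and averaging over the signs in $I$ gives
$$Cr^{1/d}\,\mathbb E\big[W_1(\hat\psi_iP_i,\hat\psi_lP_l)\,\big|\,\mathcal G\big]\ \ge\ \frac1{r|\nu|}\sum_{t\in I}\big(1-\sigma_{i,t}\sigma_{l,t}\hat s_t\big),\tag{13}$$
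where
$$\hat s_t=\frac12\int b_t\circ\hat\psi_l^{-1}\circ\hat\psi_i\ d(U_t^+-U_t^-)\in[-1,1].$$

The quantity $\hat s_t$ depends only on the estimator's output. By (12), the variable $1-\sigma_{i,t}\sigma_{l,t}\hat s_t\in[0,2]$ has mean at least $\frac12$ for every $t$. Also, $\mathbb P(t\notin I)\le2\theta\le\frac1{16}$ and $\mathbb P(|\nu|>48)\le\frac1{16}$. The right side of (13) therefore has mean at least $\frac1{48}(\frac12-\frac14)$. We conclude that
$$\mathbb EW_q^q\ge(\mathbb EW_1)^q\gtrsim r^{-q/d}.$$

#### 6.4.2 The local term

**Theorem 2(b), and Theorem 1 with $K=2$.** In the latter case use $\Psi=\{\pm\mathrm{id}\}$. Let $U$ be uniform on $A$, and put
$$Q=\tfrac{1+\gamma}2U+\tfrac{1-\gamma}2\iota U,\qquad\gamma=c/\sqrt m .$$
Draw each true map independently and uniformly from $\{\mathrm{id},\iota\}$.

We have $W_q^q(Q,\iota Q)\gtrsim\gamma$. Since $\hat\psi_i^{-1}$ is Lipschitz, the triangle inequality gives
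$$W_q^q(\hat\psi_iQ,\mu)+W_q^q(\hat\psi_i\iota Q,\mu)\gtrsim\gamma\qquad\text{for every }\mu.$$
Condition on the maps of all clients other than $i$, and take $\mu=\hat\psi_lP_l$. For small $c$, the two possible laws of the data are within total variation $\frac12$. Integrating the last display against their common part gives expected cost $\gtrsim\gamma$.

**Theorem 1 with $K\ge3$.** Let $H=\lfloor\log_2(K-1)\rfloor$ and $\gamma=c\sqrt{H/m}$. In $\Omega$, choose six translates $A_e^\pm$, $e\in\mathbb Z_3$, of a half-open cube, with constant side and constant mutual distances. Cut each into $H$ equal parallel slabs $A^\pm_{e,b}$. Let $Q$ spread mass $(1\pm\gamma)/(2H)$ uniformly on $A^\pm_{0,b}$.

For $\sigma\in\{\pm1\}^H$, let $\psi_\sigma$ translate each $A^\pm_{e,b}$ onto $A^{\pm\sigma_b}_{e+1,b}$ and fix all other points. These maps and the identity form a 1-regular class of size at most $K$.

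Give $\lceil n/2\rceil$ clients the distribution $Q$. Give each remaining client the distribution $\psi_{\sigma_i}^{-1}Q$, with independent uniform $\sigma_i$. Consider a client $l$ of the first kind and a client $i$ of the second. Pairs of different kinds make up at least half of all pairs.

Unless $\hat\psi_l=\mathrm{id}$ and $\hat\psi_i=\psi_{\hat\sigma}$ for some $\hat\sigma$, the two transformed distributions occupy different values of $e$. Their cost is then at least a constant, and we define $\hat\sigma$ arbitrarily. In the remaining case, their masses on $A_0^+$ differ by $(\gamma/H)\,|\{b:\hat\sigma_b\ne\sigma_{i,b}\}|$. In both cases
$$W_q^q(\hat\psi_iP_i,\hat\psi_lP_l)\gtrsim\frac\gamma H\,\big|\{b:\hat\sigma_b\ne\sigma_{i,b}\}\big|.$$

Changing one coordinate of $\sigma_i$ changes the law of the data by Kullback–Leibler divergence at most $Cm\gamma^2/H=Cc^2$. For small $c$, each coordinate is therefore wrong with probability at least $\frac14$. The expected cost is $\gtrsim\gamma\asymp\eta$.

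Both constructions in this subsection have bounded densities, so they apply for $\beta=1$ and $\beta=2$. Taking the larger of the bounds from Sections 6.4.1 and 6.4.2 completes the proof. ∎

### 6.5 Proof of Theorem 3

**Part (a).** Choose a uniform ordered pair $i\ne l$ and independent uniform elements $g_1,\dots,g_n\in G$. Place the samples from $P$ in slot $i$, and divide the samples from $Q$ among the other slots. Apply $g_k$ to slot $k$, and run the joint estimator.

The true maps of this instance are independent and uniform, and they are independent of $(i,l)$. Hence
$$\mathbb P\big(\mathsf d(\hat\psi_ig_iP,\ \hat\psi_lg_lQ)>\varepsilon\big)\le\delta .$$
By invariance of $\mathsf d$, the output $(\hat\psi_lg_l)^{-1}\hat\psi_ig_i$ solves the oracle problem.

**Part (b).** Put $\ell=\log_2K$ and $|g|=\mathsf d(gQ,Q)$. Invariance gives $|g^{-1}|=|g|$ and $|gg'|\le|g|+|g'|$. The set $E=\{g:|g|\le\varepsilon\}$ depends on the unknown $Q$, so we first approximate it by a member of a short fixed list.

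Let $\mathcal D$ be the list of all sets $F^{-1}F$, where
$$F=\{g_1^{e_1}\cdots g_k^{e_k}:e\in\{0,1\}^k\},\qquad k=\lfloor\ell\rfloor,\quad g_1,\dots,g_k\in G.$$
Then $|\mathcal D|\le K^\ell$. Start with $F=\{\mathrm{id}\}$. While some $g\in E$ lies outside $F^{-1}F$, replace $F$ by $F\cup Fg$. This union is disjoint, so $|F|$ doubles, and there are at most $\lfloor\ell\rfloor$ steps. Padding with identity elements, we obtain $D^*\in\mathcal D$ with
$$E\subset D^*\subset\{g:|g|\le2\ell\varepsilon\}.$$

Let $\mathsf A(S,z)\in G$ be the oracle estimator, where $S\sim Q^{\otimes(n-1)m}$ and $z$ is a batch of $m$ samples. Suppose that $h,h'\in G$ satisfy $\mathsf d(hQ,h'Q)>\varepsilon'$. The event $\{\mathsf A(S,z)h\in D^*\}$ separates these two distributions:

- If $z\sim(hQ)^{\otimes m}$, then $\mathsf Ah\in E\subset D^*$ with probability at least $\frac34$.
- If $z\sim(h'Q)^{\otimes m}$, then $\mathsf Ah'\in E$ with probability at least $\frac34$. On that event $\mathsf Ah\notin D^*$, since otherwise $\mathsf d(hQ,h'Q)\le|\mathsf Ah|+|\mathsf Ah'|\le\varepsilon'$.

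Let $R=\lceil C'\ell^2/\delta\rceil$. Split $2Rm$ samples of each client into $R$ training batches and $R$ validation batches. Let $S^{(r)}$ be the part of a pool formed by the $r$-th training batches of the first $n-1$ clients.

Run Algorithm 1 on the space of batches, with $\Psi_0=G$, $m_0=R$ and all penalties zero. Use the zero critic and the critics
$$f^D(S,h,h')(z)=\frac1{128R}\sum_{r=1}^R\mathbb P_{\mathsf A}\big(\mathsf A(S^{(r)},z)\,h\in D\big),\qquad D\in\mathcal D,$$
where $\mathbb P_{\mathsf A}$ averages over the internal randomness of $\mathsf A$ only.

Under the guess $\chi=\psi^*$, the sets $S^{(r)}$ are independent samples from $Q$. For $D=D^*$ and a pair $h,h'$ as above, consider the difference between the means of the $r$-th summand under $(hQ)^{\otimes m}$ and $(h'Q)^{\otimes m}$. These differences are independent, lie in $[-1,1]$, and have expectation at least $\frac12$. By Hoeffding's inequality, their average is at least $\frac14$ for all such pairs, except with probability $K^2e^{-R/32}$. Outside this exceptional event,
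$$\operatorname{Adv}\big(f^{D^*};(hQ)^{\otimes m},(h'Q)^{\otimes m}\big)\ge\frac1{512}-\frac{16}{128^2}=2^{-10}.$$
So $\Gamma_{il}\ge2^{-10}$ for every pair of clients with $\mathsf d(\hat\psi_iP_i,\hat\psi_lP_l)>\varepsilon'$.

Proposition 2, with $\psi^\circ=\psi^*$ and $\tau=0$, now gives
$$\operatorname{avg}_{i\ne l}\mathbb P\big(\mathsf d(\hat\psi_iP_i,\hat\psi_lP_l)>\varepsilon'\big)\le K^2e^{-R/32}+\frac{2^{11}\log\big(eK(1+K^\ell)\big)}R .$$
The right side is at most $\delta$ when $C'$ is a large enough absolute constant. ∎
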